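\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The price of sparse distributions in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear bandit algorithms such as \textsc{CombEXP} draw each action from a
distribution with few outcomes. We determine what this costs against an
\emph{adaptive} adversary. For every finite action set with affine losses
and every bound $k$ on the number of outcomes, the minimax regret is
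$T^{2^j/(2^{j+1}-1)}$ up to a factor $O(\sqrt{\ln T})$. The minimax
pseudo-regret is $\Theta(\sqrt{T\ln^{(j)}T})$, with a $j$-fold iterated
logarithm. The index $j\in\{0,1,\dots,\infty\}$ is read off from chains of
faces of the action polytope, and every value occurs. On the worst polytope
of dimension $d$, regret is linear for $k\le d$, has exponent $2/3$ from
Carath\'eodory's number $d+1$ on, and reaches exponent $1/2$ exactly at
Steinitz's number $2d$.
\end{abstract}

\section{Introduction}

In the linear bandit problem a forecaster repeatedly draws an action $x_t$
from a finite set $A\subseteq\R^n$, while an adversary who has seen the
earlier actions selects a linear loss $L_t$. Only the number $L_t(x_t)$ is
revealed. Performance is measured by the \emph{regret}
\[
  \sum_{t=1}^T L_t(x_t)-\min_{a\in A}\sum_{t=1}^T L_t(a).
\]

A distribution on $A$ can be too large to write down. The algorithm
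\textsc{CombEXP} of Combes et al.~\cite{combes} therefore stores only a
mean, and decomposes it afresh in each round. Braun and Pokutta~\cite{bp}
extended it to arbitrary polytopes and proved an $O(T^{2/3})$
high-probability bound against adaptive adversaries. They single out the
\emph{number of outcomes} of the distribution as the quantity that governs
the cost of sampling and of estimation.

We ask what this number does to the regret: \emph{what is the best regret of
a forecaster that randomizes over at most $k$ actions in each round?}

One might expect Carath\'eodory's theorem to settle the matter, as the
expected loss depends only on the mean. A square with $k=3$ shows otherwise.
No triangle of corners has the center in its interior. If the mean is within
distance $\gamma$ of the center, then some direction of the loss is observed
with probability only $O(\gamma)$. The adversary can hide a fluctuation of
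size $\sqrt{T/\gamma}$ in that direction, and can also charge the forecaster
for its distance from the center. This forces regret $T^{2/3}$.

In general such degeneracies are nested along a chain of faces, and spare
outcomes repair only some of them. We show that this produces exactly the
following rates, where the first row is up to a factor $O(\sqrt{\ln T})$ and
the second is up to constants.
\[
\begin{array}{l|cccccc}
\text{index } j&0&1&2&3&\cdots&\infty\\ \hline
\text{regret}&T&T^{2/3}&T^{4/7}&T^{8/15}&\cdots&\sqrt T\\
\text{pseudo-regret}&T&\sqrt{T\ln T}&\sqrt{T\ln\ln T}
 &\sqrt{T\ln\ln\ln T}&\cdots&\sqrt T
\end{array}
\]

\subsection*{Related work}

Without a bound on the support, \textsc{GeometricHedge}~\cite{bartlett} has
high-probability regret $\tilde O(\sqrt T)$. Efficient algorithms with this
rate were found after~\cite{bp}, see~\cite{lee,zl}, and there are
near-optimal ones for paths~\cite{maiti} and $m$-sets~\cite{bcc}.
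Wei~\cite{wei} obtains $\tilde O(\sqrt T)$ pseudo-regret by a perturbed
leader with a linear optimization oracle. We know of no earlier work on
minimax regret as a function of the support size.

Carath\'eodory's theorem preserves a second moment matrix exactly with
$O(n^2)$ outcomes, and spectral sparsification~\cite{bss} preserves it
approximately with $O(n)$ outcomes. Our thresholds refine Steinitz's
theorem~\cite{steinitz}. Its quantitative versions~\cite{bkp,in} preserve a
ball around a point, whereas we need to preserve several scales at once near
the boundary.

The closest lower bound is that of Dani and Hayes~\cite{dh}, who force regret
$T^{2/3}$ on \textsc{EXP3} by exploiting a rarely sampled arm. That bound
concerns one algorithm, and ours concern all sparse forecasters. In form, our
result resembles the classification of finite partial monitoring
games~\cite{bartok}, where the only nontrivial exponents are $1/2$, $2/3$
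and $1$. Lattimore~\cite{lattimore} found other exponents for infinite games,
and $4/7$ for Rustichini's regret. Our sequence of exponents also arises in
batched stochastic bandits~\cite{perchet,gao}. There the same recursion
balances lengths of batches, while here it balances distances from faces.

\subsection*{Contribution}

Below the action polytope has dimension $n-1$.
\begin{enumerate}
\item \emph{Classification of regret.}
We define thresholds $n=\kappa_0\le\kappa_1\le\dots\le2n-2$ and let $j$ be
the first index with $k<\kappa_j$. The optimal exponent of regret is
$2^j/(2^{j+1}-1)$, both in expectation and with high probability
(Theorem~\ref{thm:regret}). Thus $n$ outcomes always suffice for exponent
$2/3$, and $2n-2$ always suffice for exponent $1/2$. Neither number can be
lowered.

\item \emph{Classification of pseudo-regret.}
The same index determines the minimax pseudo-regret up to constants
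(Theorem~\ref{thm:pseudo}). For $1\le j<\infty$ the two minimax values differ
by a power of $T$. No correction term can then turn the optimal pseudo-regret
bound into a high-probability bound without adding outcomes.

\item \emph{Examples.}
Every index occurs (Proposition~\ref{prop:examples}). On $m$-sets and perfect
matchings, a forecaster that plays Carath\'eodory decompositions has regret
$\Omega(T^{2/3})$, whatever its update rule and estimator. On the
$d$-dimensional cube, the exponents for $d$, $d+1$ and $d+2$ outcomes are
$1$, $2/3$ and $1/2$.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:prelim} defines the model and the thresholds.
Sections~\ref{sec:regret} and~\ref{sec:pseudo} treat regret and
pseudo-regret. The Appendix contains standard inequalities
(Section~\ref{sec:tools}), the sparse decomposition used by both algorithms
(Section~\ref{sec:decomposition}), and the computation of thresholds
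(Section~\ref{sec:examples}).

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$. The set $A$ has $N$ elements, spans $\R^n$, and lies in a
hyperplane missing the origin. Sets of $0/1$ vectors of fixed weight have
this form within their span. Any other set acquires it by appending a
coordinate $1$, which amounts to allowing affine losses. Let $P$ be the
convex hull of $A$ and let $K=\cone A$. For $w\in\R^A$ we write
$\bar w=\sum_a w(a)a$, so that $\bar q$ is the mean of a distribution $q$.

A \emph{forecaster} maps the history $(x_s,\ell_s)_{s<t}$ to a distribution
$q_t$ on $A$. The adversary chooses a linear functional $L_t$ with
$|L_t|\le1$ on $A$, using the past and its own randomness. Then $x_t\sim q_t$
is drawn and $\ell_t=L_t(x_t)$ is revealed. The forecaster is
\emph{$k$-sparse} if every $q_t$ has at most $k$ outcomes. All its randomness
is counted in $q_t$, which is the conditional law of $x_t$ given the history.
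Otherwise every forecaster would be $1$-sparse.

For $x\in P$ put $R(x)=\sum_{t\le T}(\ell_t-L_t(x))$. The \emph{regret} is
$\max_aR(a)$, and the \emph{pseudo-regret} is $\max_a\E R(a)$. We write
$\E_t$ for expectation given the past and $L_t$. Throughout, $c$ and $C$ are
positive constants that depend only on $A$ and may change between
occurrences, and $T$ is sufficiently large in terms of $A$. Unmarked norms
are Euclidean.

\paragraph{Thresholds.}
Faces of $K$ include $\{0\}$ and $K$. For each face $F$ fix a linear
functional $f_F$ that vanishes on $F$ and is at least $1$ on $A\setminus F$.
Let $F\subsetneq G$ be faces. A set $S\subseteq A\cap G\setminus F$
\emph{surrounds} a point $z\in\relint G$ if, in the quotient
$\lin G/\lin F$, the point $z$ is interior to $\cone S$. Define
\[
  s(G/F)=\max_{z\in\relint G}\ \min\{|S| : S\text{ surrounds }z\},
  \qquad s(F/F)=0,
\]
and, with the maximum taken over chains of faces,
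\begin{equation}\label{eq:kappa}
  \kappa_j=\max_{\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_j}
  \Bigl(\sum_{i=1}^j s(F_i/F_{i-1})+n-\dim F_j\Bigr).
\end{equation}
This counts the outcomes needed to surround one point in each of $j$
successive quotients and to span the remaining directions. Clearly
$n=\kappa_0\le\kappa_1\le\cdots$. The \emph{index} of $(A,k)$ is the least
$j$ with $k<\kappa_j$, or $\infty$ if there is none.

\begin{proposition}\label{prop:examples}
The thresholds have the following properties.
\begin{enumerate}
\item Always $\kappa_j\le2n-2$. The cross-polytope has $\kappa_1=2n-2$.
\item We have $\kappa_1>n$ for the $m$-subsets of $\{1,\dots,n\}$ with
$2\le m\le n-2$, and for the perfect matchings of $K_{m,m}$ or $K_{2m}$ with
$m\ge4$.
\item The cube of dimension $d\ge2$ has $\kappa_0=d+1$ and $\kappa_j=d+2$ for
all $j\ge1$.
\item For every $j\ge1$ there is a set of $4j$ actions in $\R^{3j}$ whose
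index for $k=4j-1$ is $j$.
\end{enumerate}
\end{proposition}

\paragraph{Distribution generation.}
A distribution $q$ \emph{covers} an action $a$ \emph{at rate} $\tau$ if $a$
lies in the span of $\{b\in A:q(b)\ge\tau\}$. The thresholds enter our
algorithms only through the next lemma.

\begin{lemma}[Sparse decomposition]\label{lem:sparse}
Let $m\ge1$, $k\ge\kappa_{m-1}$ and
$1\ge\varepsilon_1\ge\dots\ge\varepsilon_m>0$. For every distribution $p$ on
$A$ there is a distribution $q$ with at most $k$ outcomes and
$\|\bar q-\bar p\|\le C\varepsilon_m$ that covers every action at rate
$c\varepsilon_m$, and every action $a$ with $p(a)\ge\varepsilon_i$ at rate
$c\varepsilon_i$. The constants do not depend on $m$.
\end{lemma}

\paragraph{Loss estimator.}
We estimate losses on a basis, as in~\cite{ak}. Suppose that the support of
$q_t$ spans $\R^n$. Let $B_t$ be a basis within it that maximizes $q_t(B_t)$,
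and let $(b^*)_{b\in B_t}$ be the dual basis. Exchanging $b$ for $a$ shows
\begin{equation}\label{eq:exchange}
  b^*(a)\ne0\implies q_t(a)\le q_t(b)\qquad(a\in A,\ b\in B_t).
\end{equation}
Set $\hat L_t=\ell_t\,x_t^*/q_t(x_t)$ if $x_t\in B_t$, and $\hat L_t=0$
otherwise. Then $\E_t\hat L_t=L_t$. If $q_t$ covers $a$ at rate $\tau$, then
\eqref{eq:exchange} gives $q_t(b)\ge\tau$ whenever $b^*(a)\ne0$. Consequently
\begin{equation}\label{eq:basic}
  |\hat L_t(a)|\le C/\tau,\qquad \E_t\hat L_t(a)^2\le C/\tau.
\end{equation}

\section{High-probability regret of sparse forecasters}\label{sec:regret}

Algorithm~\ref{alg} follows a regularized leader $p_t$ and plays a sparse
substitute for it. The substitute can respect only a limited number of scales
$h_i$, so an action with weight between $h_{i+1}$ and $h_i$ may be covered
only at the lower rate. The regularizer has one quadratic piece for each such
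range. Estimation errors are offset by an optimistic bonus, as
in~\cite{auer,dh}, which here decays separately in each range.

\begin{algorithm}[ht]
\caption{Sparse forecaster}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $m$ with $\kappa_{m-1}\le k$, scales
  $1=h_1\ge\dots\ge h_{m+1}\ge T^{-1/2}$, and $0\le\sigma\le\sqrt T$
\STATE $r_i\leftarrow h_i\sqrt{T/h_{i+1}}$ for $i\le m$, and
  $f(y)\leftarrow\sum_{i=1}^m r_i\,(2-y/h_i)_+^2$
\FOR{$t=1$ \TO $T$}
\STATE Choose a distribution
  $p_t\in\argmin_p\sum_a\bigl(f(p(a))+p(a)\sum_{s<t}g_s(a)\bigr)$.
\STATE Obtain $q_t$ from $p_t$ by Lemma~\ref{lem:sparse} with
  $\varepsilon_i=h_{i+1}$.
\STATE Play $x_t\sim q_t$ and compute $\hat L_t$.
\STATE $i_t(a)\leftarrow\max\{i\le m:p_t(a)\le h_i\}$ and
  $\nu_t(a)\leftarrow|\{s\le t:i_s(a)=i_t(a)\}|$ for all $a$
\STATE $\beta_t(a)\leftarrow\sigma/\sqrt{\nu_t(a)\,h_{i_t(a)+1}}$ and
  $g_t(a)\leftarrow\hat L_t(a)-\beta_t(a)$ for all $a$
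\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of sparse forecasters]\label{thm:regret}
Let $j$ be the index of $(A,k)$. Put $\alpha_j=2^j/(2^{j+1}-1)$ and
$\alpha_\infty=1/2$.
\begin{enumerate}
\item \emph{Upper bound.} For every $0<\delta<1$ there is a $k$-sparse
forecaster whose regret against any adaptive adversary is at most
$CT^{\alpha_j}\sqrt{\ln(T/\delta)}$ with probability at least $1-\delta$.
\item \emph{Lower bound.} Every $k$-sparse forecaster has expected regret at
least $cT^{\alpha_j}$ against some adaptive adversary.
\end{enumerate}
\end{theorem}

Regret never exceeds $2T$. Hence $\alpha_j$ is the optimal exponent both for
expected regret and for bounds holding with probability $1-1/T$.

For finite $j$ both proofs use the scales
$h_i^\circ=T^{-(2^{i-1}-1)/(2^{j+1}-1)}$. They satisfy
\begin{equation}\label{eq:scales}
  h_1^\circ=1,\qquad h^\circ_{j+1}T=T^{\alpha_j},\qquad
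  h^\circ_{j+2}=1/T,\qquad
  h_i^\circ\sqrt{T/h^\circ_{i+1}}=T^{\alpha_j}\quad(i\le j+1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:regret}: upper bound}

Write $\iota=\ln(T/\delta)$ and $r=\sum_ir_i\ge\sqrt T$. We first analyze the
algorithm for arbitrary scales.

\begin{lemma}\label{lem:upper}
Let $m\le T$. If $\iota\le cT$, then Algorithm~\ref{alg} with a suitable
$\sigma=O(\sqrt\iota)$ has, with probability at least $1-\delta$, regret at
most
\[
  C\Bigl(r\sqrt\iota+h_{m+1}T+\iota\sum_{i=1}^m\frac1{h_{i+1}}\Bigr).
\]
With $\sigma=0$ its pseudo-regret is at most $C(r+h_{m+1}T)$.
\end{lemma}

\begin{proof}
For $a_0\in A$ we have
\begin{multline*}
R(a_0)=\underbrace{\sum_t\bigl(\ell_t-L_t(\bar p_t)\bigr)}_{\rm I}
+\underbrace{\sum_t(L_t-\hat L_t)(\bar p_t)}_{\rm II}
+\underbrace{\sum_{t,a}p_t(a)\beta_t(a)}_{\rm III}\\
+\underbrace{\sum_t\Bigl(\sum_ap_t(a)g_t(a)-g_t(a_0)\Bigr)}_{\rm IV}
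+\underbrace{\sum_t\bigl((\hat L_t-L_t)(a_0)-\beta_t(a_0)\bigr)}_{\rm V}.
\end{multline*}
In a summand indexed by $t$ and $a$ we abbreviate $i=i_t(a)$. Then
$p_t(a)\le h_i$, and \eqref{eq:basic} holds with $\tau=ch_{i+1}$. Note that
$h_i^2/h_{i+1}=r_i^2/T$. We apply the concentration inequalities of
Section~\ref{sec:tools} at most $NT^2+3$ times, so the union bound changes
$\iota$ only by a constant factor.

\emph{Term I.} As $\|L_t\|\le C$ and $\|\bar q_t-\bar p_t\|\le Ch_{m+1}$,
Azuma's inequality gives ${\rm I}\le Ch_{m+1}T+C\sqrt{T\iota}$.

\emph{Term II.} The summands are martingale differences bounded by
$C/h_{m+1}$. Their conditional variance is at most
$N\sum_ap_t(a)^2\,\E_t\hat L_t(a)^2\le Cr^2/T$. Freedman's inequality gives
${\rm II}\le Cr\sqrt\iota+C\iota/h_{m+1}$.

\emph{Term III.} Summing separately for each action and each value of $i$
gives
\begin{equation}\label{eq:bonus}
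  {\rm III}\le\sum_{t,a}h_i\beta_t(a)\le2N\sigma r.
\end{equation}

\emph{Term IV.} We use Lemma~\ref{lem:ftrl}. The regularizer takes values in
$[0,4Nr]$. In coordinate $a$, the Bregman divergence of $f$ is at least that
of its $i$-th summand, which we call $\Delta_i$. Both $|\hat L_t(a)|$ and
$\beta_t(a)$ are at most $\sqrt{T/h_{i+1}}=r_i/h_i$. Hence the concave
function $y\mapsto g_t(a)(p_t(a)-y)-\Delta_i(y,p_t(a))$ is stationary at
$y=p_t(a)-g_t(a)h_i^2/(2r_i)\le2h_i$, where the summand is still quadratic.
Its maximum is $g_t(a)^2h_i^2/(4r_i)$. Therefore
\[
  {\rm IV}\le4Nr+\sum_{t,a}h_i\beta_t(a)+\sum_tZ_t,\qquad
  Z_t=\sum_a\frac{\hat L_t(a)^2h_i^2}{r_i}.
\]
By \eqref{eq:basic} we have $\E_tZ_t\le Cr/T$ and
$0\le Z_t\le Cr/(Th_{m+1})\le Cr/\sqrt T$. Azuma's inequality and
\eqref{eq:bonus} give ${\rm IV}\le Cr(\sigma+\sqrt\iota)$.

\emph{Term V.} Fix $a_0$, $i$ and $\nu\le T$. Sum $(\hat L_t-L_t)(a_0)$ over
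the first $\nu$ rounds with $i_t(a_0)=i$, or over all such rounds if there
are fewer. By Freedman's inequality the sum is at most
$C\sqrt{\nu\iota/h_{i+1}}+C\iota/h_{i+1}$. The bonuses of $\nu$ such rounds
add up to at least $\sigma\sqrt{\nu/h_{i+1}}$. Take $\sigma=C\sqrt\iota$ and
apply this with the actual number of such rounds. We get
${\rm V}\le C\iota\sum_i1/h_{i+1}$ for all $a_0$ simultaneously.

This proves the first claim. For $\sigma=0$ and fixed $a_0$, the terms II,
III and V have mean zero, while $\E\,{\rm I}\le Ch_{m+1}T$ and
$\E\,{\rm IV}\le Cr$.
\end{proof}

The upper bound of the theorem is trivial if $j=0$ or $\iota>cT$. For
$1\le j<\infty$ take $m=j$ and $h_i=\max\{h_i^\circ,\sqrt{\iota/T}\}$. If
$h_i=h_i^\circ$, then $r_i\le T^{\alpha_j}$ by \eqref{eq:scales}. Otherwise
$h_i=h_{i+1}$ and $r_i\le\sqrt T$. For $j=\infty$ take $h_i=2^{1-i}$ and the
largest $m$ with $2^{-m}\ge\sqrt{\iota/T}$, so that $r\le5\sqrt T$. In both
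cases each term in Lemma~\ref{lem:upper} is at most
$CT^{\alpha_j}\sqrt\iota$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}: lower bound}\label{sec:lower}

Let first $j=\infty$. Choose a linear functional $v$ with
$\max_Av=1=-\min_Av$, and let $L_t=\xi_tv$ with independent uniform signs.
The expected regret is $\E|\sum_t\xi_t|\ge c\sqrt T$. Some fixed sign
sequence forces at least as much, and for a fixed sequence expected regret
equals pseudo-regret.

Now let $j<\infty$. Fix a chain attaining $\kappa_j$ in \eqref{eq:kappa}. It
is strictly increasing by the minimality of $j$. Put $F_{j+1}=K$. For
$i\le j$ choose $z_i\in P\cap\relint F_i$ attaining $s(F_i/F_{i-1})$, and
choose any $z_{j+1}\in\relint P$. Write $z_i=\bar\pi_i$, where the
distribution $\pi_i$ has support exactly $A\cap F_i$.

Every small support neglects a direction at some level of this chain.

\begin{lemma}\label{lem:blind}
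For every nonempty $S\subseteq A$ with $|S|\le k$ there are a level
$i=i_S\le j+1$ and a linear functional $v=v_S$ of norm $1$ such that
\[
  v=0\text{ on }F_{i-1},\qquad v\not\equiv0\text{ on }F_i,\qquad
  v\ge0\text{ on }S\cap F_i,\qquad v(z_i)\le0 .
\]
Call $a\in S$ \emph{exposing} if $a\notin F_i$ or $v(a)\ne0$. If $i=j+1$, no
action is exposing. In general, for all distributions $q$ on $S$ and $p$ on
$A$,
\begin{equation}\label{eq:expose}
  q(\text{exposing actions})\le
  C\bigl(\|\bar q-\bar p\|+v(\bar p)_++p(A\setminus F_i)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
As $|S|<\kappa_j$, either $|S\cap F_i\setminus F_{i-1}|<s(F_i/F_{i-1})$ for
some $i\le j$, or $|S\setminus F_j|<n-\dim F_j$. In the first case
$S\cap F_i\setminus F_{i-1}$ does not surround $z_i$. Take a separating
functional on $\lin F_i/\lin F_{i-1}$ and extend it to $\R^n$. In the second
case take $i=j+1$ and a nonzero functional vanishing on $F_j\cup S$, with the
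appropriate sign.

For large $C$, the functional $g=v+Cf_{F_i}$ is nonnegative on $S$ and at
least $c$ on the exposing actions. Now \eqref{eq:expose} follows from
$g(\bar q)\le g(\bar p)+C\|\bar q-\bar p\|$.
\end{proof}

All these choices are independent of $T$. Given scales
$1=h_1\ge\dots\ge h_{j+1}>0$, put
$\pi=\sum_{i\le j+1}h_i\pi_i/\sum_{i\le j+1}h_i$. Then
\begin{equation}\label{eq:pi}
  \pi(a)\ge ch_i\ \ (a\in A\cap F_i),\qquad
  \pi(A\setminus F_i)\le Ch_{i+1},\qquad
  v_S(\bar\pi)\le Ch_{i+1}\ \ (i_S=i),
\end{equation}
where the last two bounds are for $i\le j$. In this section we use
$h_i=h_i^\circ$.

\paragraph{The adversary.}
Let $\theta>0$ be a small constant. For each $S$, cut the sequence of rounds
in which $q_t$ has support $S$ into consecutive \emph{blocks} of
$\tau_i=\lfloor\theta/h_{i+1}\rfloor$ rounds, where $i=i_S$. Each block
receives an independent uniform sign $\xi$. Let $d_t=\|\bar q_t-\bar\pi\|$,
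and let $e_t$ be a functional of norm $1$, determined by $q_t$, with
$e_t(\bar q_t-\bar\pi)=d_t$. With $M=\max_a\|a\|$, the adversary plays
\[
  L_t=\frac1{4M}\,(2e_t+\xi v_S).
\]
Since $L_t(\bar q_t-\bar\pi)\ge d_t/(4M)$, we have
\begin{equation}\label{eq:push}
  \E R(\bar\pi)\ge c\,\E\sum_td_t\ge0 .
\end{equation}
If $\E\sum_td_t\ge h_{j+1}T=T^{\alpha_j}$, we are done. Assume the opposite.

\paragraph{Most signs stay hidden.}
Call a block \emph{hidden} if it is complete and no exposing action was
played in it. By \eqref{eq:expose} and \eqref{eq:pi}, the expected number of
exposing plays at a level $i\le j$ is at most $Ch_{i+1}T$. Each of them
spoils a block of at most $\theta/h_{i+1}$ rounds. Incomplete blocks contain
at most $2^N\theta T$ rounds. Thus the expected number of rounds outside
hidden blocks is at most $C\theta T$. Fix $\theta$ so that this is at most
$T/4$. With probability at least $1/2$, hidden blocks then contain at least
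half of all rounds.

Condition on a history $(x_t,\ell_t)_{t\le T}$ for which this happens. The
history determines the blocks. Its likelihood does not depend on the signs of
hidden blocks, because $v_S(x_t)=0$ throughout those blocks. These signs
therefore remain uniform, and independent of each other and of all other
signs.

Some support $S$, say of level $i$, has $U\ge cT/\tau_i$ hidden blocks. Let
$b$ be an action played in one of them, so that $b\in F_i$ and $v_S(b)=0$.
Choose $a\in A\cap F_i$ with $v_S(a)\ne0$. Each of the $U$ signs enters
$R(b)-R(a)$ with coefficient $\tau_iv_S(a)/(4M)$. By Khintchine's inequality,
the conditional expectation of $|R(a)-R(b)|$ is at least
$c\tau_i\sqrt U\ge c\sqrt{T/h_{i+1}}$.

Finally, $R(\bar\pi)$ is the $\pi$-average of $R$ over $A$, so
\[
  \max_{a'}R(a')\ge R(\bar\pi)+\min\{\pi(a),\pi(b)\}\,|R(a)-R(b)| .
\]
By \eqref{eq:pi} and \eqref{eq:scales}, the last term has conditional
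expectation at least $ch_i\sqrt{T/h_{i+1}}=cT^{\alpha_j}$. On all other
histories the regret is at least $R(\bar\pi)$. Taking expectations and using
\eqref{eq:push} finishes the proof. \qed

\section{Pseudo-regret of sparse forecasters}\label{sec:pseudo}

The adversary above gains because the best action is selected after the
hidden signs are known. Against a comparator fixed in advance, sparsity is
much cheaper, but it is still not free. Let $\ln^{(0)}T=T$ and
$\ln^{(j+1)}T=\ln\ln^{(j)}T$, and put $\ln^{(\infty)}T=1$.

\begin{theorem}[Pseudo-regret of sparse forecasters]\label{thm:pseudo}
Let $j$ be the index of $(A,k)$. The minimax pseudo-regret of $k$-sparse
forecasters against adaptive adversaries is
$\Theta\bigl(\sqrt{T\ln^{(j)}T}\bigr)$.
\end{theorem}

For $j=\infty$ the lower bound was shown at the start of
Section~\ref{sec:lower}. The upper bound is Lemma~\ref{lem:upper} with
$\sigma=0$, $h_i=2^{1-i}$ and $m=\lfloor\log_2\sqrt T\rfloor$. So let
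$j<\infty$, put $\Lambda=\ln^{(j)}T$, and use the scales
\[
  h_i=\frac{\Lambda}{\ln^{(j+1-i)}T}\quad(1\le i\le j),\qquad
  h_{j+1}=\sqrt{\Lambda/T}.
\]
Then $h_1=1$. For $i\le j$ we have $h_{i+1}/h_i\to0$ and
\begin{equation}\label{eq:logscales}
  c\Lambda\le h_i\ln\frac{h_i}{h_{i+1}}
  \le h_i\ln\Bigl(1+\frac1{h_{i+1}}\Bigr)\le C\Lambda .
\end{equation}
Both proofs use a variant of the hyperbolic entropy of~\cite{ghai}:
\[
  \phi_\varepsilon(y)=\int_0^{|y|}\ln(1+s/\varepsilon)\,ds,\qquad
  \phi_\varepsilon''(y)=\frac1{|y|+\varepsilon}.
\]

\subsection{Proof of Theorem~\ref{thm:pseudo}: upper bound}

We may assume $j\ge1$. Let $V$ be the finite set of all dual basis
functionals of bases contained in $A$, scaled so that $\max_A|v|=1$. For
$v\in V$ and $x\in P$ let
\[
  \omega_v(x)=\max\Bigl\{\sum_ap(a)|v(a)| :
  p\text{ is a distribution with }\bar p=x\Bigr\}.
\]
As the value of a linear program, $\omega_v$ is concave and piecewise linear
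on $P$, and hence Lipschitz. Also $|v(x)|\le\omega_v(x)\le1$. Define
\[
  \Psi(x)=\sum_{v\in V}\sum_{i=1}^j
  \Bigl(\phi_{h_{i+1}}(v(x))
  +\bigl(2h_i-\omega_v(x)\bigr)\ln(1+1/h_{i+1})\Bigr)_+ .
\]
Each term is convex. Since
$\phi_{h_{i+1}}(v(x))\le\omega_v(x)\ln(1+1/h_{i+1})$, inequality
\eqref{eq:logscales} gives $0\le\Psi\le C\Lambda$.

Let $\eta=\theta h_{j+1}$ for a small constant $\theta$. The forecaster
chooses
\[
  \hat x_t\in\argmin_{x\in P}\Phi_t(x),\qquad
  \Phi_t=\Psi/\eta+\sum_{s<t}\hat L_s .
\]
Let $p_t$ be the average over $v\in V$ of distributions attaining
$\omega_v(\hat x_t)$, so that $\bar p_t=\hat x_t$. The forecaster plays the
distribution $q_t$ that Lemma~\ref{lem:sparse} provides for $m=j$ and
$\varepsilon_i=h_{i+1}/(N|V|)$.

For $b\in B_t$ let $v_b\in V$ be the scaled version of $b^*$, and put
$\|y\|_t^2=\sum_{b\in B_t}v_b(y)^2/q_t(b)$.

\begin{lemma}\label{lem:convex}
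If $x\in P$ and $\|x-\hat x_t\|_t\le\sqrt{h_{j+1}}$, then
$\Phi_t(x)-\Phi_t(\hat x_t)\ge c\|x-\hat x_t\|_t^2/\eta$.
\end{lemma}

\begin{proof}
Fix $b\in B_t$ and write $v=v_b$. Let $i\le j$ be the largest index with
$\omega_v(\hat x_t)\le h_i$. We claim that $q_t(b)\ge ch_{i+1}$. For $i=j$
this holds because every action is covered at rate $ch_{j+1}$. For $i<j$ we
have $\omega_v(\hat x_t)>h_{i+1}$, so some $a$ with $v(a)\ne0$ has
$p_t(a)\ge\varepsilon_i$. This action is covered at rate $ch_{i+1}$, and the
claim follows from \eqref{eq:exchange}.

By \eqref{eq:exchange} we also have $|v(\bar q_t)|\le Nq_t(b)$. As
$\|\bar q_t-\hat x_t\|\le Ch_{j+1}$, every $x$ in the stated ball satisfies
\[
  |v(x)|+h_{i+1}\le Cq_t(b),\qquad
  \omega_v(x)\le h_i+C\sqrt{h_{j+1}}\le2h_i .
\]
On this ball the term of $\Psi$ indexed by $(v,i)$ is therefore a convex
function plus $\phi_{h_{i+1}}(v(x))$, and
$\phi''_{h_{i+1}}(v(x))\ge c/q_t(b)$. Summing over $b$ shows that $\Psi$ is
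$c$-strongly convex there with respect to $\|\cdot\|_t$. The lemma follows
because $\hat x_t$ minimizes $\Phi_t$.
\end{proof}

To apply Lemma~\ref{lem:ftrl} we bound the concave function
$H(x)=\hat L_t(\hat x_t-x)-\Phi_t(x)+\Phi_t(\hat x_t)$ on $P$. If
$x_t\notin B_t$, then $H\le0$. Otherwise, on the ball of
Lemma~\ref{lem:convex},
\[
  H(x)\le\frac{C\|x-\hat x_t\|_t}{\sqrt{q_t(x_t)}}
  -\frac{c\|x-\hat x_t\|_t^2}{\eta}.
\]
At radius $\sqrt{h_{j+1}}$ this is at most $C-c/\theta$, which is negative
for small $\theta$. As $H(\hat x_t)=0$, concavity gives $H<0$ outside the
ball. Hence $\max H\le C\eta/q_t(x_t)$ and $\E_t\max H\le C\eta$. Since
$\hat L_t$ is unbiased, every fixed action satisfies
\[
  \E R(a)\le Ch_{j+1}T+C\Lambda/\eta+C\eta T=O(\sqrt{T\Lambda}).
\]
This proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:pseudo}: lower bound}

We keep the chain, the functionals $v_S$ and the distribution $\pi$ of
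Section~\ref{sec:lower}, now with the new scales. The adversary draws a
comparator $Y\sim\pi$ before the game. It then favors $Y$ in such a way that
the posterior of $Y$ performs a slow random walk. Steering a posterior in
this way is the splitting technique of~\cite{am}.

For $D\in\R^A$ abbreviate $v(D)=v(\bar D)$, and let $V_i=\{v_S:i_S=i\}$.
Consider the vectors in $\R^A$ that are supported on $F_i$ and have sum zero.
Among them fix a complement $U_i$ of the subspace on which all of $V_i$
vanishes. Then $\|D\|_\infty\le C\max_{w\in V_i}|w(D)|$ for $D\in U_i$.

\begin{lemma}\label{lem:direction}
Let $D\in U_i$, and let $v\in V_i$ be nonconstant on $A\cap F_i$. There is a
$u\in U_i$ with $v(u)=1$ and $\|u\|_\infty\le C$ such that every $w\in V_i$
satisfies $w(u)=0$ or $|w(D)|\ge c|v(D)|$.
\end{lemma}

\begin{proof}
Regard $V_i$ as a set of functionals on $U_i$, where $v$ is nonzero. As $V_i$
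is finite, there is a constant $C_0$ with the following property. Whenever
$v$ lies in the span of a subset of $V_i$, it is a combination of that subset
with coefficients of total absolute value at most $C_0$.

Let $W=\{w\in V_i:|w(D)|<|v(D)|/(2C_0)\}$. If $v(D)=0$, then $W$ is empty.
Otherwise $v\in\lin W$ would give $|v(D)|\le|v(D)|/2$. In both cases
$v\notin\lin W$, so some $u\in U_i$ has $v(u)=1$ and is annihilated by $W$.
There are finitely many pairs $(v,W)$, which bounds $u$.
\end{proof}

\paragraph{The adversary.}
It maintains vectors $D_{t,i}\in U_i$ for $i\le j+1$, initially zero, such
that $p_t=\pi+\sum_iD_{t,i}$ is the law of $Y$ given the history before round
$t$. Round $t$ is \emph{live} if $\|D_{t,i}\|_\infty\le c_1h_i$ for all $i$.
By \eqref{eq:pi} we can fix $c_1$ so that $\pi/2\le p_t\le2\pi$ in live
rounds. From the first round that is not live, the adversary plays $L_t=0$
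and the $D_{t,i}$ stay fixed.

Let $\gamma=\theta h_{j+1}$ for a small constant $\theta$. The constants
below do not depend on $\theta$. In a live round with support $S$, write
$i=i_S$, $v=v_S$ and $d_t=\|\bar q_t-\bar p_t\|$. Let $e_t$ be a functional
of norm $1$ with $e_t(\bar q_t-\bar p_t)=d_t$. Take $u$ from
Lemma~\ref{lem:direction} for $D=D_{t,i}$, or $u=0$ if $v$ is constant on
$A\cap F_i$. These choices depend only on the history. The adversary draws a
sign $\xi_t$ with mean $\gamma u(Y)/p_t(Y)$ and plays
\[
  L_t=\frac1{2M}\,(e_t-\xi_tv).
\]
The mean lies in $[-1,1]$ for small $\theta$, because $u$ is supported on
$F_i$, where $p_t\ge ch_i$.

Given the history, $\xi_t$ is uniform, since $u$ has sum zero, and it is
independent of $x_t$. If $v(x_t)=0$, the posterior does not change. This is
always the case for $i=j+1$. Otherwise the loss reveals $\xi_t$, and Bayes'
rule gives $p_{t+1}=p_t+\xi_t\gamma u$. In that case we add $\xi_t\gamma u$
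to $D_{t,i}$.

\paragraph{Live rounds are costly.}
Given the history, $\xi_tY$ has mean $\gamma\bar u$. So $L_t(\bar q_t-Y)$ has
mean $(d_t+\gamma v(u))/(2M)$. Here $v(u)=1$ unless $v$ is constant on
$A\cap F_i$. In that exceptional case Lemma~\ref{lem:blind} shows that the
constant is negative and that $S\cap F_i=\emptyset$, so $i\le j$. Then
$f_{F_i}(\bar q_t)\ge1$ and $f_{F_i}(\bar p_t)\le Ch_{i+1}$, whence
$d_t\ge c\ge\gamma$. Altogether
\begin{equation}\label{eq:live}
  \E R(Y)\ge c\,\E\sum_{t\text{ live}}\max\{d_t,\gamma\}.
\end{equation}
We may assume $\E\sum_{t\text{ live}}d_t\le h_{j+1}T=\sqrt{T\Lambda}$, since
otherwise \eqref{eq:live} already gives $\E R(Y)\ge c\sqrt{T\Lambda}$.

\paragraph{The game stays live.}
Consider the potential
\[
  \Gamma_t=\sum_{i\le j}\sum_{w\in V_i}\phi_{h_{i+1}}(w(D_{t,i})),
  \qquad\Gamma_1=0 .
\]
Take a live round of level $i\le j$, and put $y=|v(D_{t,i})|+h_{i+1}$. The
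functional $v$ annihilates $D_{t,i'}$ for $i'<i$, and
$|v(D_{t,i'})|\le Ch_{i+1}$ for $i'>i$. By \eqref{eq:expose} and
\eqref{eq:pi}, the walk therefore moves with probability at most $C(d_t+y)$.

A move is symmetric. For small $\theta$ it changes each $w(D_{t,i})$ by at
most $C\gamma\le h_{i+1}/2$. By Lemma~\ref{lem:direction} it affects only
those $w$ with $|w(D_{t,i})|+h_{i+1}\ge cy$. Taylor's formula shows that a
move raises $\Gamma_t$ by at most $C\gamma^2/y$ on average. As
$y\ge h_{j+1}$, we obtain
\[
  \E\Gamma_{T+1}\le C\gamma^2\,\E\sum_{t\text{ live}}
  \Bigl(1+\frac{d_t}{h_{j+1}}\Bigr)\le C\theta^2\Lambda .
\]
If some round is not live, then $|w(D_{T+1,i})|\ge ch_i$ for some $i\le j$
and $w\in V_i$. By \eqref{eq:logscales} this forces
$\Gamma_{T+1}\ge\phi_{h_{i+1}}(ch_i)\ge c\Lambda$. For small $\theta$,
Markov's inequality shows that all rounds are live with probability at least
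$1/2$. Now \eqref{eq:live} gives
$\E R(Y)\ge c\gamma T=\Omega(\sqrt{T\Lambda})$.

In either case some value $a$ of $Y$ satisfies
$\E[R(a)\mid Y=a]=\Omega(\sqrt{T\Lambda})$. The adversary conditioned on
$Y=a$ forces this pseudo-regret. \qed

\section{Concluding remarks}

The original \textsc{CombEXP}~\cite{combes} adds exploration to the mean
before decomposing it. With a deterministic Carath\'eodory decomposition it
is $n$-sparse, so our lower bounds apply to it. The version of Braun and
Pokutta adds exploration afterwards and may use $2n$ or more outcomes, so our
results do not show that their analysis is tight. They show that its exponent
is attainable with $n$ outcomes, and that on general polytopes it cannot be
improved with fewer than $2n-2$.

As in the classification of partial monitoring games, our constants depend on
the action set, and we do not claim that the algorithms run in time
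polynomial in $n$. We leave open whether $2n-2$ outcomes allow regret
$\mathrm{poly}(n)\cdot\tilde O(\sqrt T)$ with a linear optimization oracle.
We also leave open for which indices a logarithmic factor in the expected
regret is necessary.

\appendix

\section{Regularized leader and concentration inequalities}\label{sec:tools}

The following bound is standard.

\begin{lemma}\label{lem:ftrl}
Let $\Psi$ be convex and continuous on a compact convex set $X$, and let the
$g_t$ be linear. Let $y_t$ minimize $\Phi_t=\Psi+\sum_{s<t}g_s$ on $X$. Then
for every $y\in X$,
\[
  \sum_{t\le T}g_t(y_t-y)\le\Psi(y)-\min_X\Psi
  +\sum_{t\le T}\max_{x\in X}
  \bigl(g_t(y_t-x)-\Phi_t(x)+\Phi_t(y_t)\bigr).
\]
If $\Psi$ is differentiable, then $\Phi_t(x)-\Phi_t(y_t)$ is at least the
Bregman divergence $\Psi(x)-\Psi(y_t)-\nabla\Psi(y_t)^\top(x-y_t)$.
\end{lemma}

\begin{proof}
The $t$-th maximum equals $g_t(y_t)+\min\Phi_t-\min\Phi_{t+1}$. Sum over $t$
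and use $\min\Phi_{T+1}\le\Phi_{T+1}(y)$. The last claim is first-order
optimality of $y_t$.
\end{proof}

Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le b$.
\emph{Azuma's inequality} bounds $\sum_tX_t$ by $b\sqrt{2T\ln(1/\delta)}$
with probability at least $1-\delta$. If the conditional variances add up to
at most $v$ almost surely, \emph{Freedman's inequality}~\cite{freedman}
bounds it by $\sqrt{2v\ln(1/\delta)}+b\ln(1/\delta)$ with the same
probability. For independent uniform signs and any real $y$, symmetry and
\emph{Khintchine's inequality} give $\E|y+\xi_1+\dots+\xi_U|\ge\sqrt{U/3}$.

\section{Sparse decomposition}\label{sec:decomposition}

For a face $G$ put $u_G=\sum_{a\in A\cap G}a$. We first make the definition
of $s(G/F)$ quantitative, uniformly up to the boundary of $G$.

\begin{lemma}\label{lem:section}
Let $F\subsetneq G$ be faces, let $\varepsilon>0$, and let
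$x-\varepsilon u_G\in G$. There is a $w\ge0$, supported on at most $s(G/F)$
actions in $G\setminus F$, with $x-\bar w\in\lin F$, such that the actions
with $w(a)\ge c\varepsilon$ span $\lin G/\lin F$.
\end{lemma}

\begin{proof}
We work in $\lin G/\lin F$, where the image $G'$ of $G$ is a pointed
full-dimensional cone. Consider the pairs
$B\subseteq S\subseteq A\cap G\setminus F$ in which $B$ is a basis and
$|S|\le s(G/F)$. Define
\[
  \rho(y)=\max_{B,S}\ \max\Bigl\{t\in\R:y-t\sum_{b\in B}b\in\cone S\Bigr\},
  \qquad
  \rho_0(y)=\max\{t\in\R:y-tu_G\in G'\}.
\]
The vector $\sum_{b\in B}b$ is interior to $\cone S$. So each inner maximum
is a minimum of linear functions of $y$, one for each facet of $\cone S$.
Hence $\rho$ is continuous, piecewise linear and positively homogeneous, and
the same holds for $\rho_0$.

By the definition of $s(G/F)$, the function $\rho$ is positive on the
interior of $G'$. It is therefore nonnegative on $G'$. The function $\rho_0$
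vanishes on the boundary of $G'$. Subdivide $G'$ into finitely many
polyhedral cones on which both functions are linear. For some $c>0$ we have
$\rho\ge c\rho_0$ on the finitely many generators of these cones, and hence
on $G'$. As $\rho_0(x)\ge\varepsilon$, a pair attaining $\rho(x)$ yields $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We sort the weights of $p$ into a chain of faces, and decompose starting with
the lightest weights.

Let $\theta\in(0,1)$ be a small constant. For $i<m$ let $\tau_i$ be the
largest $\tau\le\varepsilon_i$ such that $p$ has no value in
$(\theta\tau,\tau)$. The $\tau_i$ are nonincreasing, and
$\tau_i\ge\theta^N\varepsilon_i$ by the pigeonhole principle. Let
$H_i=\{a:p(a)\ge\tau_i\}$, and let $F_i$ be the smallest face containing
$H_i$. With $F_0=\{0\}$ these faces form a chain.

We construct $w_m,\dots,w_1\ge0$, with $w_i$ supported outside $F_{i-1}$,
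such that
\[
  y_i:=\bar p-\sum_{l>i}\bar w_l\in\lin F_i\qquad(0\le i<m).
\]
Carath\'eodory's theorem for cones provides $w_m$, supported on a set
$B\subseteq A$ that is a basis of $\R^n/\lin F_{m-1}$.

Suppose that $w_m,\dots,w_{i+1}$ are given. If $F_i=F_{i-1}$, put $w_i=0$.
Otherwise, note that the given weights are supported outside $F_i$. Their
total mass is therefore at most
\[
  f_{F_i}\Bigl(\sum_{l>i}\bar w_l\Bigr)=f_{F_i}(\bar p)\le C\theta\tau_i .
\]
Thus $y_i=\sum_{a\in H_i}p(a)a+e$ with $e\in\lin F_i$ and
$\|e\|\le C\theta\tau_i$. The point $\sum_{a\in H_i}a$ lies in
$\relint F_i$, and there are only finitely many possible sets $H_i$. For
sufficiently small $\theta$ and $c$, depending only on $A$, it follows that
$y_i-c\tau_iu_{F_i}\in F_i$. Lemma~\ref{lem:section} now provides $w_i$. Its
weights of size at least $c\tau_i$ span $\lin F_i/\lin F_{i-1}$.

Let $w=\sum_iw_i$. As $y_0=0$, we have $\bar w=\bar p$. Since $A$ lies in a
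hyperplane missing the origin, $w$ is a distribution. Put
\[
  q=\frac{w+\varepsilon_m\mathbf 1_B}{1+\varepsilon_m|B|}.
\]
By \eqref{eq:kappa} it has at most $\kappa_{m-1}$ outcomes, and
$\|\bar q-\bar p\|\le C\varepsilon_m$. For $i<m$, the large weights of
$w_1,\dots,w_i$ show that $q$ covers all of $A\cap F_i$ at rate
$c\varepsilon_i$. This includes every $a$ with $p(a)\ge\varepsilon_i$. Adding
$B$ covers every action at rate $c\varepsilon_m$.
\end{proof}

\section{Thresholds of specific polytopes}\label{sec:examples}

We prove Proposition~\ref{prop:examples}. Call $s(G/F)-(\dim G-\dim F)$ the
\emph{excess} of $G/F$. Then $\kappa_j-n$ is the largest total excess of a
chain with $j$ quotients.

\paragraph{(i) The general bound.}
Steinitz's theorem states that an interior point of the convex hull of a set
in $\R^d$, $d\ge1$, is interior to the convex hull of at most $2d$ of its
points. Apply it to a cross-section of a quotient cone of dimension $l\ge2$.
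The excess is at most $l-2$, and for $l\le1$ it is zero. So the total excess
is at most $n-2$. The center of a cross-polytope is surrounded only by the
set of all $2n-2$ vertices.

\paragraph{(ii) Subsets and matchings.}
Fixing all but four coordinates, with $m-2$ of them set to $1$, gives an
octahedral face of the $m$-set polytope. Its excess is $2$. For matchings,
restrict to a spanning subgraph consisting of two disjoint $4$-cycles and
isolated edges. This gives a square face, whose excess is $1$.

\paragraph{(iii) The cube.}
A square face gives $\kappa_1\ge d+2$. If $F\ne\{0\}$, the quotient $G/F$ is
an orthant whose extreme rays are generated by actions, so its excess is
zero. All faces are cubes. It thus suffices to show that every interior point
of $[0,1]^d$ is the mean of a distribution whose support is affinely spanning
and consists of at most $d+2$ vertices.

This is clear for $d=1$. Let $q$ be such a distribution for $x$, with support
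$S$, and consider $(x,y)$ with $0<y<1$. Order $S$, lift the first $y$ units
of mass to height $1$, and leave the rest at height $0$. If $y$ is not a
partial sum of the weights, exactly one vertex is split, and we are done.

Suppose instead that an initial segment $S'$ has mass $y$. If the weights are
not all equal, choose $a\in S'$ and $b\in S\setminus S'$ with $q(a)\ne q(b)$.
Then $y$ is not a partial sum in the order that starts with
$S'\setminus\{a\},b,a$. If $|S|=d+2$, we can make the weights unequal
beforehand by perturbing along an affine dependency. In the remaining case
$|S|=d+1$ and all weights are equal. Then we split one vertex of $S'$ and one
outside $S'$ into halves, which uses $d+3$ vertices.

\paragraph{(iv) Every index occurs.}
Let $W_i\subseteq\R^{3j}$ be spanned by the first $3i$ coordinate vectors.
For $i=1,\dots,j$ choose a set $A_i$ of four points of $W_i$ with first
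coordinate $1$, whose coordinates $3i-2,3i-1,3i$ are close to the four
vectors $(1,\pm1,\pm1)$. Choose the points one at a time, avoiding all proper
subspaces of $W_i$ spanned by earlier points. Write
$A_{\le i}=A_1\cup\dots\cup A_i$ and $A=A_{\le j}$.

The cones generated by the $A_{\le i}$ form a chain of faces. Each quotient
is a cone over a quadrilateral, and the intersection of the diagonals is
surrounded only by all four points. Hence $\kappa_j\ge4j$. It remains to show
$\kappa_{j-1}<4j$, which is clear for $j=1$.

Suppose that a chain with $j-1$ quotients has value at least $4j=|A|$ in
\eqref{eq:kappa}. Then each of its quotients $G/F$ has $s(G/F)=|E|$, where
$E=A\cap G\setminus F$, and the total excess is $j$. So for one quotient the
space $Z$ of linear dependencies of $E$ modulo $\lin F$ has dimension at
least $2$. We show that $s(G/F)<|E|$ for this quotient, a contradiction.

Let $z\in\relint G$ and $Q=\{w\in\R^E_{\ge0}:\bar w-z\in\lin F\}$. This is a
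polytope containing a strictly positive point, so its dimension is
$\dim Z\ge2$. It suffices to find a facet of $Q$ on which only one coordinate
$a$ vanishes identically. Indeed, $a$ then occurs in a dependency, so
$E\setminus\{a\}$ spans the quotient. A relative interior point of the facet
shows that $E\setminus\{a\}$ surrounds $z$.

The elements of $Z$ are the restrictions to $E$ of the linear dependencies of
$A\cap G$. By construction, a minimal dependent set whose last point lies in
$A_i$ spans $W_i$. Take the largest $i$ that occurs in this way within
$A\cap G$. Then $A_{\le i}\subseteq K\cap\lin G=G$, and the dependencies of
$A\cap G$ are exactly those of $A_{\le i}$.

Suppose that two coordinates $a\ne b$ vanish on a facet of $Q$. Then they are
nonzero proportional linear forms on $Z$. Hence $a,b\in A_{\le i}$, and $a$
is not in the span of $A_{\le i}\setminus\{a,b\}$. Go through the points of
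the latter set in the order of construction. Each point of $A_l$ raises the
rank unless the rank is already $3l$. So the set spans $W_i$ unless
$a,b\in A_i$, and we conclude that $a,b\in A_i$.

Up to scaling, $A_i$ has only one dependency modulo $W_{i-1}$. All
coordinates in $A_i\cap E$ are therefore proportional on $Z$. Consequently
the facets on which two coordinates vanish are parallel, and there are at
most two of them. As $Q$ has at least three facets, the required facet
exists. \qed

\end{document}
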